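\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\hfill$\bullet$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Asymptotic spectra of large (grid) graphs with a uniform structure and links of every length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

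\section*{Abstract}
We study sequences of weighted grid graphs in a domain $\Omega\subset(0,1)^d$ with positive measure and negligible boundary. The weight of an edge is an entry of a Fourier coefficient of a matrix-valued function $f$, multiplied by the value at its midpoint of an almost everywhere continuous function $p$. When $f$ is a trigonometric polynomial, the adjacency matrices are known to have the Weyl symbol $p(x)f(\theta)$. We determine how far this restriction on $f$ can be relaxed. For every convex Orlicz function $\Psi$ with $\Psi(t)/t^2$ non-increasing, we give a condition on the discrete Fourier coefficients of $p$ which is necessary and sufficient for the distribution to hold for all $f\in L^\Psi$ and all smooth multiples of $p$. The optimal class is $L^{2d/(d+2\alpha)}$ for H\"older--Zygmund coefficients of order $0<\alpha\le d/2$. For a two-valued coefficient it is $L^{2d/(d+1)}$ if the inclusion is a ball in the interior of $\Omega$, and $L\log^{d-1}L$ if it is an axis-parallel box there. Moreover, a given $f\in L^1$ is compatible with all continuous $p$ if and only if $f\in L^2$.

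\section{Introduction}
The graph sequences considered in this paper are determined by data living on two scales:
\begin{description}
\item[a)] on the large scale, a domain $\Omega$, filled by finer and finer grids, and a coefficient $p$, which multiplies the weight of each edge by its value at the midpoint;
\item[b)] on the scale of the grid, a $\nu\times\nu$ matrix-valued function $f$, whose $k$-th Fourier coefficient lists the weights between two groups of $\nu$ nodes (diamonds) whose indices differ by $k$.
\end{description}

Adriani, Bianchi and Serra-Capizzano \cite[Theorem 4.2]{ABS} proved that the adjacency matrices are distributed as $p(x)f(\theta)$ when $\partial\Omega$ is negligible, $p$ is continuous almost everywhere (a.e.), and $f$ is a trigonometric polynomial. The last assumption says that the links have bounded length in grid units. The algebra behind this theorem was later developed for bounded \cite{Bar} and unbounded \cite{AS} domains, and graphs with links of every length were used numerically in \cite{ABFS}.

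For constant $p$ on the cube, $f\in L^1$ is enough \cite{Til,TZ}. For variable $p$ and $d=1$ the matrices are of Kac--Murdock--Szeg\H{o} type. The classical theorem for them assumes absolutely summable Fourier coefficients (see \cite{KMS} and the survey \cite{BLM}), and Trotter's approximation in the Frobenius norm \cite{Tro} reaches square summable ones. The theory of generalized locally Toeplitz sequences \cite{GS} accepts every $f\in L^1$ in the product of a diagonal sampling matrix and a Toeplitz matrix, so one could expect $L^1$ to suffice here too. This is false: with long links, the adjacency matrix need not be close to such a product.

Our main result, Theorem \ref{main}, identifies what is needed. Localize $p$ by a smooth cutoff, sample it at the midpoints of the grid, and let $c_m$ be the discrete Fourier coefficients of the samples. Let $\Psi$ be a convex Orlicz function with $\Psi(t)/t^2$ non-increasing. Under the same assumptions on $\Omega$ and $p$ as in \cite{ABS}, the distribution holds for all $f\in L^\Psi$ and all smooth multiples of $p$ \emph{if and only if}, for each cutoff,
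\[
\sum_m\min\{1,t^2|c_m|^2\}\le C\,\Psi(t)
\]
uniformly in $t>0$ and in the grid. For $\Psi(t)=t^q$, $1\le q<2$, this is a weak-$\ell^q$ bound. The cutoffs live in the set of midpoints of pairs of interior points of $\Omega$. If $p$ is smooth outside a compact part of that set, the equivalence holds for $p$ alone, without its multiples. The failure, when it occurs, is drastic: a positive fraction of the eigenvalues escapes to infinity along a subsequence. Theorem \ref{L2} settles the companion question, in which $f$ is fixed and $p$ ranges over the continuous functions. Corollary \ref{thresholds} computes the thresholds quoted in the abstract, endpoints included.

The positive part rests on a weak-type inequality. In a Fourier basis the matrix entries become products, and we separate the large products from the small ones, an idea taken from Cwikel \cite{Cw}. For $d=1$ and a step function $p$, the inequality is an instance of the weak-type bound for triangular truncation \cite{GK}. The H\"older exponent $1/2$ that we find for $d=1$ and $f\in L^1$ also governs the different problem of uniform boundedness \cite{BG}. The negative part uses Baire's theorem and random translates with random signs, as in the continuity principles of Banach and Stein \cite{St}. We claim no novelty for the sufficiency of $f\in L^2$. To our knowledge, the two characterizations and the resulting family of thresholds are new.

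Section \ref{sec:back} fixes the notation and Section \ref{sec:graphs} introduces the graphs. The main results are proved in Section \ref{sec:main} and applied in Section \ref{sec:appl}. Section \ref{sec:final} lists some open problems, and four auxiliary lemmas are proved in the Appendix.

\section{Background and definitions}\label{sec:back}
We fix integers $d,\nu\ge1$ and an arbitrary sequence of multi-indices $n=(n_1,\dots,n_d)$ with $\min_r n_r\to\infty$. Limits and suprema in $n$ refer to this sequence. The torus $\T^d=(\R/2\pi\Z)^d$ carries the normalized measure $d\theta$, and $\hat f_k=\int f(\theta)\e^{-\ii k\cdot\theta}d\theta$. We write $|A|$ for the Frobenius norm of a matrix and $\|A\|$ for its spectral norm. Cutoff functions are real-valued.

Throughout, $\Omega\subset(0,1)^d$ is \emph{regular}: its Lebesgue measure $|\Omega|$ is positive and $|\partial\Omega|=0$.

\subsection{Weyl distribution and singular values}
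\begin{defn}[Eigenvalue distribution]
Let $A_n$ be real symmetric of order $d_n\to\infty$, and let $g$ be a measurable function on $\Omega\times\T^d$ with Hermitian $\nu\times\nu$ values. We write $\{A_n\}\sim_\lambda g$, and call $g$ a symbol, if
\begin{equation}\label{weyl}
\lim_n\frac{\tr F(A_n)}{d_n}=\frac1{\nu|\Omega|}\int_\Omega\int_{\T^d}\tr F(g(x,\theta))\,d\theta\,dx\qquad\text{for all }F\in C_c(\R).
\end{equation}
\end{defn}
It is enough to test $F\in C_c^1(\R)$. For $t\ge0$, let $\cN(A,t)$ be the number of singular values of $A$ larger than $t$. This number does not increase on passing to a submatrix, and
\begin{equation}\label{count}
\cN(A+B,t+t')\le\cN(A,t)+\cN(B,t'),\qquad \cN(A,0)=\rank A,\qquad t^2\cN(A,t)\le|A|^2;
\end{equation}
see \cite{Bh}. A symmetric $B$ is the sum of a symmetric matrix of rank $\cN(B,\eps)$ and one of norm at most $\eps$. Interlacing and Weyl's inequality then give, for symmetric $A,B$ of order $d_n$ and $F\in C_c^1(\R)$,
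\begin{equation}\label{perturb}
|\tr F(A+B)-\tr F(A)|\le\|F'\|_{L^1}\,\cN(B,\eps)+\eps\,d_n\|F'\|_{L^\infty}.
\end{equation}

\begin{defn}[Sparsely unbounded sequence]
The sequence $\{A_n\}$ is sparsely unbounded (s.u.) if $\lim_{t\to\infty}\limsup_n\cN(A_n,t)/d_n=0$.
\end{defn}
By \eqref{count}, linear combinations of s.u.\ sequences are s.u. A sequence with a symbol is s.u., as one sees by taking $0\le F\le1$ equal to $1$ on a long interval in \eqref{weyl}.

\subsection{Orlicz classes}
\begin{defn}[Gauge]
A gauge is a convex function $\Psi:[0,\infty)\to[0,\infty)$ such that $\Psi(0)=0<\Psi(1)$ and $\Psi(t)/t^2$ is non-increasing. We write $f\in L^\Psi$ if $\int\Psi(|f|)\,d\theta<\infty$.
\end{defn}
Examples are $t^q$, $1\le q\le2$, and $t\log^{d-1}(\e^d+t)$. Every gauge satisfies
\begin{equation}\label{scale}
\min\{\lambda,\lambda^2\}\Psi(t)\le\Psi(\lambda t)\le\max\{\lambda,\lambda^2\}\Psi(t),\qquad\lambda,t\ge0.
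\end{equation}
We use the following standard consequences \cite{KR}. With the Luxemburg norm, $L^\Psi$ is a Banach space, continuously embedded in $L^1$. One has $f_j\to0$ in $L^\Psi$ if and only if $\int\Psi(|f_j|)\to0$. The Fej\'er means of $f\in L^\Psi$ converge to $f$ in $L^\Psi$, since they act as contractions and continuous functions are dense.

\section{Diamond Toeplitz grid graphs with links of every length}\label{sec:graphs}
We first define the graphs, and then the quantity which measures the roughness of the coefficient.

\subsection{The graphs}
Put $N_1=\nu n_1+1$ and $N_r=n_r+1$ for $r\ge2$. For $u\in\Z^d$ let $x_u=(u_1/N_1,\dots,u_d/N_d)$. Each $u$ has a unique expression
\[
u=(\nu(j_1-1)+s,\,j_2,\dots,j_d),\qquad j\in\Z^d,\quad s\in\{1,\dots,\nu\}.
\]
We write $u\leftrightarrow(j,s)$, and regard $u$ as the $s$-th node of the $j$-th diamond.

\begin{defn}[Graph symbol]
A function $f\in L^1(\T^d;\mathbb C^{\nu\times\nu})$ is a graph symbol if all the $\hat f_k$ are real, $\hat f_{-k}=\hat f_k^{\,T}$, and $\hat f_0$ has zero diagonal. The graph symbols in $L^\Psi$ form a real Banach space, denoted by $\cS^\Psi$.
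\end{defn}

\begin{defn}[Grid graph in $\Omega$]
Given $p:[0,1]^d\to\R$ and a graph symbol $f$, the $n$-th grid graph has the node set $V_n=\{u\in\Z^d:x_u\in\Omega\}$, of cardinality $d_n$, and the adjacency matrix
\[
W_n(p,f)_{uv}=p\Big(\frac{x_u+x_v}2\Big)\,(\hat f_{j-j'})_{ss'},\qquad u\leftrightarrow(j,s),\quad v\leftrightarrow(j',s').
\]
\end{defn}
These graphs are undirected and have no loops. Since $\Omega$ is regular, $d_n/(N_1\cdots N_d)\to|\Omega|$. We discard the finitely many $n$ with $d_n=0$.

\begin{rem}
For trigonometric polynomials $f$ we obtain the graphs of \cite[Definition 4.4]{ABS}: $\hat f_0$ describes the mold graph, and the other coefficients are the linking operators. We align the nodes of each diamond along the first axis, as explained after Definition 4.3 there; the formula printed in that definition omits the factor $\nu$ in the first coordinate. We have also included the normalizing factor $1/\nu$ in \eqref{weyl}.
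\end{rem}

Scalar symbols provide examples for every $\nu$. If $g$ is a real, even trigonometric polynomial with mean zero, set
\[
g^\sharp(\theta)_{ss'}=\frac1\nu\sum_{\tau\in\T:\ \nu\tau=\theta_1}\e^{-\ii(s-s')\tau}g(\tau,\theta_2,\dots,\theta_d).
\]
The $k$-th Fourier coefficient of this entry is $\hat g_{(\nu k_1+s-s',k_2,\dots,k_d)}$, so $g^\sharp$ is a graph symbol. Using also convexity and \eqref{scale}, we get
\begin{equation}\label{sharp}
W_n(p,g^\sharp)_{uv}=p\Big(\frac{x_u+x_v}2\Big)\hat g_{u-v},\qquad\int\Psi(|g^\sharp|)\le\nu^2\int\Psi(|g|).
\end{equation}

Let $\Gamma_n=\prod_r\Z/2N_r\Z$, and let $D_n=2^dN_1\cdots N_d$ be its cardinality. All midpoints of edges belong to the grid $y_w=x_w/2$, $0\le w_r<2N_r$, which we index by $\Gamma_n$. Our starting point is the known theorem for short links, whose proof we recall in the present notation.

\begin{prop}[{\cite[Theorem 4.2]{ABS}}]\label{banded}
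If $p$ is continuous a.e.\ and the graph symbol $f$ is a trigonometric polynomial, then $\{W_n(p,f)\}\sim_\lambda p(x)f(\theta)$.
\end{prop}
\begin{pf}
Suppose first that $p$ is bounded. The matrices $W_n=W_n(p,f)$ are then uniformly bounded, so it suffices to check the moments. Tile $\R^d$ by congruent cells, one for each diamond. On a cell, let $\tau_n$ be the mean of $(W_n^k)_{uu}$ over the $\nu$ nodes of the diamond, nodes outside $V_n$ counting zero. Then $\int\tau_n=\tr W_n^k/(N_1\cdots N_d)$. The value $\tau_n(x)$ involves only closed walks within distance $o(1)$ of $x$. Hence $\tau_n(x)\to\nu^{-1}p(x)^k\int\tr f^k$ at the interior points of $\Omega$ where $p$ is continuous, and $\tau_n(x)\to0$ outside $\overline\Omega$. Dominated convergence concludes.

In general, let $p_T$ be the truncation of $p$ at $\pm T$. Each midpoint carries a bounded number of edges, so $\rank W_n(p-p_T,f)\le C\sum_w\min\{1,|p(y_w)|/T\}$. Divided by $D_n$, the right side tends to $C\int\min\{1,|p|/T\}$, which vanishes as $T\to\infty$. Now use \eqref{perturb}.
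\end{pf}

\subsection{The Fourier profile of the coefficient}
\begin{defn}[Fourier profile]
For $p:[0,1]^d\to\mathbb C$, $m\in\Gamma_n$ and $t\ge0$, put
\[
c_m(p)=\frac1{D_n}\sum_{w\in\Gamma_n}p(y_w)\e^{-2\pi\ii m\cdot y_w},\qquad
\Phi_n[p](t)=\sum_{m\in\Gamma_n}\min\{1,t^2|c_m(p)|^2\}.
\]
For a gauge $\Psi$, put $[p]_\Psi=\sup_n\sup_{t>0}\Phi_n[p](t)/\Psi(t)$.
\end{defn}
For each single $n$ the supremum in $t$ is finite, by \eqref{scale}. Also
\begin{equation}\label{layer}
\#\{m:|c_m(p)|>1/t\}\le\Phi_n[p](t)=2t^2\int_0^{1/t}\lambda\,\#\{m:|c_m(p)|>\lambda\}\,d\lambda .
\end{equation}
Thus for $\Psi(t)=t^q$, $1\le q<2$, the condition $[p]_\Psi<\infty$ means that $\#\{m:|c_m(p)|>\lambda\}\le C\lambda^{-q}$ for all $\lambda>0$ and all $n$.

\begin{lem}\label{window}
The functions $p$ with $[p]_\Psi<\infty$ form a vector space. It contains every $\chi\in C_c^\infty((0,1)^d)$ and is stable under multiplication by such a $\chi$.
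\end{lem}
\begin{pf}
The function $\min\{1,|z|\}$ is subadditive, so Minkowski's inequality gives
\begin{equation}\label{subadd}
\Phi_n[p+p'](t)^{1/2}\le\Phi_n[p](t)^{1/2}+\Phi_n[p'](t)^{1/2}.
\end{equation}
Together with \eqref{scale}, this proves the first claim. Write $\chi=\sum_{k\in\Z^d}b_k\e^{2\pi\ii k\cdot x}$, with rapidly decreasing $b_k$. Then $c_m(\chi p)=\sum_kb_kc_{m-k}(p)$, and in the same way
\[
\Phi_n[\chi p](t)^{1/2}\le\sum_k\Phi_n[p](|b_k|t)^{1/2}\le\big([p]_\Psi\Psi(t)\big)^{1/2}\sum_k\max\{|b_k|^{1/2},|b_k|\}.
\]
Finally $\Phi_n[1](t)=\min\{1,t^2\}\le\Psi(t)/\Psi(1)$, so we may take $p=1$.
\end{pf}

\section{Main spectral results}\label{sec:main}
We first show that $[p]_\Psi$ controls the singular values of $W_n(p,f)$ from above and from below, and then deduce the distribution theorems. The region where $p$ matters is the open set
\[
M_\Omega=\{(x+x')/2:\ x,x'\text{ interior points of }\Omega\}\subset(0,1)^d.
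\]
It contains the interior of $\Omega$, and coincides with it when $\Omega$ is convex.

\subsection{A weak-type inequality and its converse}
\begin{prop}\label{upper}
There is a constant $C=C(d,\nu)$ such that, whenever $[p]_\Psi<\infty$ and $f\in\cS^\Psi$,
\[
\cN(W_n(p,f),\eps)\le C\,[p]_\Psi\,D_n\int\Psi(|f|/\eps)\,d\theta\qquad\text{for all $n$ and all }\eps>0.
\]
\end{prop}
\begin{pf}
Replacing $f$ by $f/\eps$, we may take $\eps=1$. Fix $\eta\in C_c^\infty((-2,2)^d)$ equal to $1$ on $[-1,1]^d$. Let $\Theta\subset\T^d$ be the subgroup with $4N_r$ equispaced points in the $r$-th direction, so that $\#\Theta=2^dD_n$. For $\vartheta\in\Theta$ put $g_\vartheta=\sum_k\eta(x_k)\hat f_k\e^{\ii k\cdot\vartheta}$. Discrete Fourier inversion and Lemma \ref{kernel} give
\begin{equation}\label{sample}
\hat f_k=\frac1{\#\Theta}\sum_{\vartheta}g_\vartheta\e^{-\ii k\cdot\vartheta}\quad(|k_r|\le N_r\text{ for all }r),\qquad
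\sum_\vartheta\Psi(|g_\vartheta|)\le CD_n\int\Psi(|f|).
\end{equation}
For $u,v\in V_n$ we also have, with $c_m=c_m(p)$,
\begin{equation}\label{pexp}
p\Big(\frac{x_u+x_v}2\Big)=\sum_{m\in\Gamma_n}c_m\,\e^{\pi\ii m\cdot x_u}\e^{\pi\ii m\cdot x_v}.
\end{equation}
If $u\leftrightarrow(j,s)$, then $\e^{\pi\ii m\cdot x_u}=\e^{\ii j\cdot\omega_m}(\Lambda_m)_{ss}$, where
\[
\omega_m=\pi\Big(\frac{\nu m_1}{N_1},\frac{m_2}{N_2},\dots,\frac{m_d}{N_d}\Big)\in\Theta,\qquad
\Lambda_m=\diag\big(\e^{\pi\ii m_1(s-\nu)/N_1}\big)_{s=1}^\nu .
\]
The vectors $e_\vartheta(j)=(\#\Theta)^{-1/2}\e^{-\ii j\cdot\vartheta}$, $1\le j_r\le4N_r$, are orthonormal. By \eqref{sample} and \eqref{pexp}, $W_n(p,f)$ is a submatrix of
\begin{equation}\label{atoms}
\sum_{m\in\Gamma_n}\sum_{\vartheta\in\Theta}\big(e_{\vartheta-\omega_m}e_{\vartheta+\omega_m}^*\big)\otimes\big(c_m\Lambda_mg_\vartheta\Lambda_m\big).
\end{equation}

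Each term has rank at most $\nu$ and Frobenius norm $|c_m||g_\vartheta|$. Two terms are orthogonal in the Frobenius inner product unless they have the same pair $(\vartheta-\omega_m,\vartheta+\omega_m)$. This pair determines $2\omega_m$, hence each $m_r$ modulo $N_r$, because $\nu$ and $N_1$ are coprime. It is therefore shared by at most $2^d$ terms.

Split \eqref{atoms} as $R+Q$, where $R$ collects the terms with $|c_m||g_\vartheta|>1$. By \eqref{count},
\[
\cN(W_n(p,f),1)\le\rank R+|Q|^2\le\max\{\nu,2^d\}\sum_\vartheta\sum_m\min\{1,|c_m|^2|g_\vartheta|^2\}.
\]
The inner sum is $\Phi_n[p](|g_\vartheta|)\le[p]_\Psi\Psi(|g_\vartheta|)$, and \eqref{sample} completes the proof.
\end{pf}

\begin{prop}\label{lower}
Let $p$ be real and vanish outside a compact set $S\subset M_\Omega$. If $[p]_\Psi=\infty$, then $\{W_n(p,f)\}$ is not s.u.\ for every $f$ in a residual subset of $\cS^\Psi$.
\end{prop}
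\begin{pf}
By Lemma \ref{baire} it suffices to find, for every $\eps>0$, an index $n$ and a graph symbol $f$ such that
\begin{equation}\label{goal}
\int\Psi(|f|)\le C\eps,\qquad\cN(W_n(p,f),\kappa)\ge\kappa D_n,
\end{equation}
with $C,\kappa>0$ independent of $\eps$.

\emph{Step 1: choice of the parameters.} There is $\delta=1/J$, with $J$ an integer, such that every $y\in S$ is the midpoint of two points $z,z'$ with $z_1-z_1'\ge5\delta$, whose closed $2\delta$-neighbourhoods in the maximum norm lie in $\Omega$. To see this, write $y_0\in S$ as the midpoint of two interior points. After moving them slightly in opposite directions, and exchanging them if needed, we have $z_1>z_1'$. Their translates serve all $y$ near $y_0$, and $S$ is compact.

Since $[p]_\Psi=\infty$, there are $t>0$ and $n$, with all $N_r\ge J$, such that $\Phi:=\Phi_n[p](t)>\Psi(t)/\eps$. We may assume $\Phi\ge1$. Indeed, if $\Phi<1$ then $\Phi=t^2\sum|c_m(p)|^2$; increasing $t$ until this equals $1$ does not decrease $\Phi/\Psi(t)$.

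\emph{Step 2: a periodic matrix.} Apply Lemma \ref{sparse} to $\zeta_m=t\,c_m(p)$. It gives $\xi\in\{0,\pm1\}^{\Gamma_n}$ with
\begin{equation}\label{small}
\frac1{D_n}\sum_l\Psi(t|\xi_l|)\le\frac{\Psi(t)}{\kappa_0\Phi}\le\frac\eps{\kappa_0}.
\end{equation}
Extend $p$ with period $1$ in each variable and define, for $k,u,v\in\Z^d$,
\[
a_k=\frac t{D_n}\sum_{l\in\Gamma_n}\xi_l\,\e^{\pi\ii l\cdot x_k},\qquad A_{uv}=p\Big(\frac{x_u+x_v}2\Big)a_{u-v}.
\]
The entries depend only on the classes of $u,v$ in $\Gamma_n$, so $A$ is a matrix of order $D_n$. In the orthonormal basis $\phi_l(u)=D_n^{-1/2}\e^{\pi\ii l\cdot x_u}$, formula \eqref{pexp} yields $A=\sum_{l,m}\xi_l\zeta_m\phi_{l+m}\phi_{l-m}^*$. Hence $\cN(A,1/2)\ge\kappa_0D_n$, by Lemma \ref{sparse}.

\emph{Step 3: moving a block into $\Omega$.} Divide the period $\{u:x_u\in[0,2)^d\}$ according to $(2J)^d$ cubes of side $\delta$. This splits $A$ into $(2J)^{2d}$ blocks. By \eqref{count} one of them, with rows $I$ and columns $I'$, satisfies
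\[
\cN(A_{I\times I'},\kappa_1)\ge\kappa_1D_n,\qquad\kappa_1=\kappa_0(2J)^{-2d}.
\]
This block is not zero. After translating $I$ by a period, there are thus $u^0\in I$ and $v^0\in I'$ with $y=(x_{u^0}+x_{v^0})/2\in S$. Take $z,z'$ for this $y$, and $w\in\Z^d$ with $|x_{u^0-w}-z|_\infty\le\delta$. Then also $|x_{v^0+w}-z'|_\infty\le\delta$. Consequently $I-w$ and $I'+w$ are contained in $V_n$, and for $u\in I-w$, $v\in I'+w$,
\begin{equation}\label{moved}
A_{u+w,v-w}=p\Big(\frac{x_u+x_v}2\Big)a_{u-v+2w},\qquad|x_{u-v}-(z-z')|_\infty\le4\delta .
\end{equation}

\emph{Step 4: the symbol.} Fix $\eta\in C_c^\infty((-5\delta,5\delta)^d)$ equal to $1$ on $[-4\delta,4\delta]^d$, and put $K(\theta)=\sum_k\eta(x_k-z+z')\e^{\ii k\cdot\theta}$. Consider the trigonometric polynomial
\[
h(\theta)=\sum_k\eta(x_k-z+z')\,a_{k+2w}\,\e^{\ii k\cdot\theta}
=\frac1{D_n}\sum_{l\in\Gamma_n}t\,\xi_l\,\e^{2\pi\ii l\cdot x_w}K(\theta+\pi x_l).
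\]
Lemma \ref{kernel} and \eqref{small} give $\int\Psi(|h|)\le C\eps$. Moreover $\hat h_k=0$ unless $k_1>0$.

Write $h(\theta)+h(-\theta)=g_1(\theta)+\ii g_2(\theta)$ with $g_1,g_2$ real. Both are even, have mean zero, and satisfy $\int\Psi(|g_i|)\le C\eps$. For $k=u-v$ as in \eqref{moved} we have $k_1>0$, so that $\hat h_k+\hat h_{-k}=a_{k+2w}$. By \eqref{sharp} and \eqref{moved}, $A_{I\times I'}$ is a submatrix of $W_n(p,g_1^\sharp)+\ii W_n(p,g_2^\sharp)$. Therefore $f=g_1^\sharp$ or $f=g_2^\sharp$ satisfies \eqref{goal} with $\kappa=\kappa_1/2$.
\end{pf}

\subsection{Distribution theorems}
\begin{thm}\label{main}
Let $\Omega$ be regular, let $p:[0,1]^d\to\R$ be continuous a.e., and let $\Psi$ be a gauge. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $[\chi p]_\Psi<\infty$ for every $\chi\in C_c^\infty(M_\Omega)$.
\item[(ii)] For every $f\in\cS^\Psi$ and every real $\varphi\in C^\infty(\R^d)$,
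\[
\{W_n(\varphi p,f)\}\sim_\lambda\varphi(x)p(x)f(\theta),\qquad(x,\theta)\in\Omega\times\T^d.
\]
\item[(iii)] For all such $f$ and $\varphi$, the sequence $\{W_n(\varphi p,f)\}$ is s.u.
\end{enumerate}
If $p$ is $C^\infty$ on $M_\Omega\setminus S$ for some compact $S\subset M_\Omega$, the equivalence remains true when only $\varphi\equiv1$ is allowed in (ii) and (iii).
\end{thm}
\begin{pf}
Assume (i). It is inherited by $\varphi p$, so it is enough to prove (ii) for $\varphi\equiv1$. Given $\delta>0$, take a finite union $Z$ of closed cubes in the interior of $\Omega$ with $|\Omega\setminus Z|<\delta$. Choose $\chi\in C_c^\infty(M_\Omega)$ equal to $1$ on $(Z+Z)/2$. The Fej\'er means $f_j$ of $f$ are graph symbols. The matrices $W_n(p,f-f_j)$ and $W_n(\chi p,f-f_j)$ differ only in the rows and columns of the nodes outside $Z$. Proposition \ref{upper} therefore gives
\[
\limsup_n\frac{\cN(W_n(p,f-f_j),\eps)}{D_n}\le2\delta+C[\chi p]_\Psi\int\Psi(|f-f_j|/\eps).
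\]
Letting $j\to\infty$ and then $\delta\to0$, we see that the left side tends to zero as $j\to\infty$, for each $\eps>0$. Since $D_n/d_n$ is bounded, \eqref{perturb} implies
\[
\lim_{j\to\infty}\limsup_n\frac1{d_n}\big|\tr F(W_n(p,f))-\tr F(W_n(p,f_j))\big|=0,\qquad F\in C_c^1(\R).
\]
By Proposition \ref{banded}, $\{W_n(p,f_j)\}\sim_\lambda pf_j$. Since $pf_j\to pf$ in measure, the right sides of \eqref{weyl} converge too, and (ii) follows.

We already know that (ii) implies (iii). If (i) fails for some $\chi$, then Proposition \ref{lower}, applied to $\chi p$, contradicts (iii) with $\varphi=\chi$.

For the last assertion, suppose that (i) fails. Take $\chi_0\in C_c^\infty(M_\Omega)$ equal to $1$ near $S$. The function $p_0=(1-\chi_0)p$ is smooth on $M_\Omega$, so it satisfies (i) by Lemma \ref{window}. The same lemma and the identity $\chi p=\chi\chi_0p+\chi p_0$ force $[\chi_0p]_\Psi=\infty$. Choose $f$ by Proposition \ref{lower} so that $\{W_n(\chi_0p,f)\}$ is not s.u. As $\{W_n(p_0,f)\}$ is s.u., their sum $\{W_n(p,f)\}$ is not.
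\end{pf}

\begin{rem}
The multipliers $\varphi$ can be taken as close to $1$ as we wish. If $[\chi p]_\Psi=\infty$ and $f$ is given by Proposition \ref{lower}, then $\{W_n((1+\lambda\chi)p,f)\}$ is s.u.\ for at most one $\lambda\in\R$, because differences of s.u.\ sequences are s.u.
\end{rem}

We now fix the links and let the coefficient vary.

\begin{thm}\label{L2}
Let $\Omega$ be regular and let $f$ be a graph symbol. If $f\in L^2$, then $\{W_n(p,f)\}\sim_\lambda pf$ for every bounded, a.e.\ continuous $p$. If $f\notin L^2$, then for every $p$ in a residual subset of $C([0,1]^d;\R)$ the sequence $\{W_n(p,f)\}$ is not s.u., and hence has no symbol.
\end{thm}
\begin{pf}
Parseval's identity gives $\Phi_n[\chi p](t)\le t^2\sup|\chi p|^2$, so the first claim is Theorem \ref{main} with $\Psi(t)=t^2$.

Let $f\notin L^2$, $\eps>0$ and $T=W_n(1,f)$. We balance the rows of $T$ through the quadratic vector equation of random matrix theory \cite{AEK}. By Brouwer's theorem there is $\gamma\in[0,1]^{V_n}$ with $\gamma_u=(1+\eps^2\sum_vT_{uv}^2\gamma_v)^{-1}$, that is,
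\begin{equation}\label{dyson}
\eps^2\sum_vT_{uv}^2\gamma_u\gamma_v=1-\gamma_u .
\end{equation}
Put $H=\sum_u(1-\gamma_u)$. Choose finitely many triples $(k,s,s')$, independent of $n$, with $\eps^2\sum(\hat f_k)_{ss'}^2\ge1$. Since $\Omega$ is regular, for large $n$ each triple is realized by at least $3d_n/(4\nu)$ pairs $u\leftrightarrow(j+k,s)$, $v\leftrightarrow(j,s')$ in $V_n$. As $\gamma_u\gamma_v\ge1-(1-\gamma_u)-(1-\gamma_v)$, the sum of $\gamma_u\gamma_v$ over these pairs is at least $\max\{0,3d_n/(4\nu)-2H\}$. Summing \eqref{dyson} over $u$, we get $H\ge3d_n/(4\nu)-2H$, so $H\ge d_n/(4\nu)$.

For $w\in\Gamma_n$, let $Y_w$ have the entries $\eps\sqrt{\gamma_u\gamma_v}\,T_{uv}$ where $u+v=w$, and zero elsewhere. It is symmetric, with at most one nonzero entry in each row. Hence $\sum_wY_w^2=\diag(1-\gamma_u)\le I$, and this matrix has trace $H$. Lemma \ref{PZ}, with $\rho=1$ and $\tau=1/(4\nu)$, provides signs $\xi_w$ such that
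\[
\cN\Big(\sum_w\xi_wY_w,\frac1{4\nu}\Big)\ge\frac{d_n}{256\nu^2}.
\]
Take a continuous $p$ with $p(y_w)=\eps\xi_w$ and $\sup|p|=\eps$. Then $\sum_w\xi_wY_w=BW_n(p,f)B$, where $B=\diag(\sqrt{\gamma_u})$ is a contraction. So $W_n(p,f)$ obeys the same lower bound. Since $\eps$ is arbitrary, Lemma \ref{baire} applies in $C([0,1]^d;\R)$.
\end{pf}

\section{Applications}\label{sec:appl}
We compute the optimal class of symbols for three kinds of coefficients, and then treat a concrete family of complete graphs.

\subsection{Sharp thresholds}
Let $\Delta_hp(x)=p(x+h)-p(x)$. The H\"older--Zygmund class $\mathcal C^\alpha$, $\alpha>0$, consists of the bounded continuous real functions on $\R^d$ with $\sup|\Delta_h^\ell p|\le C|h|^\alpha$, where $\ell=\lfloor\alpha\rfloor+1$. For non-integer $\alpha$ it is the usual H\"older class. It is stable under smooth cutoffs. It also contains every series of real trigonometric polynomials whose $j$-th term has degree $O(2^j)$ and supremum $O(2^{-j\alpha})$; see \cite{Tri}.

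\begin{cor}\label{thresholds}
Let $\Omega$ be regular. Consider one of the following families $\mathcal P$ of coefficients, with the gauge $\Psi_0$ indicated; in (b) and (c), $b_0$ and $b_1\ne0$ are real constants.
\begin{enumerate}
\item[(a)] $\mathcal P=\mathcal C^\alpha$ with $0<\alpha\le d/2$, and $\Psi_0(t)=t^{2d/(d+2\alpha)}$.
\item[(b)] $\mathcal P=\{b_0+b_1\mathbf 1_B\}$, where $B\subset M_\Omega$ is a closed ball of positive radius, and $\Psi_0(t)=t^{2d/(d+1)}$.
\item[(c)] $\mathcal P=\{b_0+b_1\mathbf 1_B\}$, where $B\subset M_\Omega$ is a closed axis-parallel box of positive volume, and $\Psi_0(t)=t\log^{d-1}(\e^d+t)$.
\end{enumerate}
For a gauge $\Psi$, the relation $\{W_n(p,f)\}\sim_\lambda pf$ holds for all $p\in\mathcal P$ and all $f\in\cS^\Psi$ if and only if $\liminf_{t\to\infty}\Psi(t)/\Psi_0(t)>0$.
\end{cor}
\begin{pf}
In (b) and (c), Theorem \ref{main} and Lemma \ref{window} show that the relation holds for all $f\in\cS^\Psi$ exactly when $[\mathbf 1_B]_\Psi<\infty$. So in all three cases we have to estimate the profile of a Riemann integrable function $p$ with compact support in $M_\Omega$, which we extend periodically. By Parseval's identity and \eqref{scale}, only large $t$ matter.

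\emph{Upper bounds.} Let $\mathbf e_r$ be the coordinate vectors. Suppose that, for some $\ell\ge1$ and all $n$ and $r$,
\begin{equation}\label{diff}
\frac1{D_n}\sum_w|\Delta^\ell_{h\mathbf e_r}p(y_w)|^2\le Ch^{2\alpha}\qquad\text{whenever }0<h\le\tfrac12,\ \ 2N_rh\in\Z .
\end{equation}
Represent $m$ with $-N_r<m_r\le N_r$. For $1\le R<N_r$, let $h$ be the largest multiple of $1/(2N_r)$ not exceeding $1/(2\min\{2R,N_r\})$. Then $h\le1/(2R)$, and $1/8\le|m_r|h\le1/2$ whenever $R<|m_r|\le2R$. The left side of \eqref{diff} equals $\sum_m|c_m(p)|^2|\e^{2\pi\ii m_rh}-1|^{2\ell}$, so $\sum_{R<|m_r|\le2R}|c_m(p)|^2\le CR^{-2\alpha}$. Summing over dyadic ranges and over $r$, we obtain
\[
\Phi_n[p](t)\le(2R+1)^d+Ct^2R^{-2\alpha},\qquad R\ge1 .
\]
The choice $R=t^{2/(d+2\alpha)}$ gives $\Phi_n[p](t)\le Ct^{2d/(d+2\alpha)}$. This proves sufficiency in (a).

If the variation of $p$ over a period is at most $V$ on every axis-parallel line, then the mean of $|\Delta_{h\mathbf e_r}p|$ on the grid is at most $Vh$. So \eqref{diff} holds with $\ell=1$ and $\alpha=1/2$, which proves sufficiency in (b).

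For a box, summing geometric series gives $|c_m(p)|\le\prod_r\max\{1,|m_r|\}^{-1}$. The number of $m\in\Z^d$ with $\prod_r\max\{1,|m_r|\}\le T$ is comparable to $T\log^{d-1}T$ for large $T$. Hence \eqref{layer} proves sufficiency in (c).

\emph{Lower bounds.} For fixed $m\in\Z^d$, $c_m(p)$ tends to $p_m:=\int_{[0,1]^d}p(x)\e^{-2\pi\ii m\cdot x}dx$. Therefore
\[
\sup_n\Phi_n[p](t)\ge\Phi_\infty[p](t):=\sum_{m\in\Z^d}\min\{1,t^2|p_m|^2\}.
\]

For (a), take the Rudin--Shapiro polynomials $P_j(x)=\sum_{2^j\le m<2^{j+1}}\pm\e^{2\pi\ii mx}$, for which $|P_j|\le2^{(j+1)/2}$ \cite{Ru}. The function
\[
U(x)=\operatorname{Re}\sum_{j\ge0}2^{-j(\alpha+d/2)}P_j(x_1)\cdots P_j(x_d)
\]
belongs to $\mathcal C^\alpha$. It has at least $2^{jd}$ Fourier coefficients of modulus $2^{-1-j(\alpha+d/2)}$, so $\Phi_\infty[U](t)\ge c\Psi_0(t)$ for $t\ge2$. Use a smooth periodic partition of unity to split $U$ into finitely many pieces, with supports so small that each can be translated into $M_\Omega$. Translations preserve $\Phi_\infty$, and \eqref{subadd} holds for $\Phi_\infty$ as well. If $\liminf\Psi/\Psi_0=0$, one translated piece $p$ thus has $[p]_\Psi=\infty$, and Proposition \ref{lower} applies.

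For (b), the Fourier transform of a ball satisfies the classical bound $|p_m|\le C|m|^{-(d+1)/2}$. For small $h>0$, Parseval's identity gives
\[
ch\le\int_{[0,1]^d}|\Delta_{h\mathbf e_1}p|^2\le4\pi^2h^2\sum_{|m|\le R}|m|^2|p_m|^2+4\sum_{|m|>R}|p_m|^2\le Ch^2R+4\sum_{|m|>R}|p_m|^2 .
\]
Taking for $h$ a small multiple of $1/R$, we get $\sum_{|m|>R}|p_m|^2\ge c/R$. If $R$ is a large multiple of $t^{2/(d+1)}$, all these $m$ satisfy $t|p_m|\le1$. Hence $\Phi_\infty[p](t)\ge ct^2/R\ge c'\Psi_0(t)$.

For (c), let $a_r\in(0,1)$ be the side lengths. When all $m_r$ are positive, $|p_m|=\prod_r|\sin(\pi m_ra_r)|/(\pi m_r)$. Of two consecutive integers $m_r$, at least one has $|\sin(\pi m_ra_r)|\ge\frac12\sin(\pi a_r)$. So each $j$ with positive integer entries yields an $m$ with $m_r\in\{2j_r-1,2j_r\}$ and $|p_m|\ge c/(j_1\cdots j_d)$. Thus $\Phi_\infty[p](t)\ge\#\{j:j_1\cdots j_d\le ct\}\ge c'\Psi_0(t)$ for large $t$.
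\end{pf}

\begin{rem}
In particular, for $1\le q<2$, the distribution holds for all $p\in\mathcal C^\alpha$ and all graph symbols in $L^q$ exactly when $\alpha\ge d(1/q-1/2)$. The proof of (b) also shows that $f\in L^{2d/(d+1)}$ suffices for every bounded, a.e.\ continuous $p$ with uniformly bounded variation on axis-parallel segments. For $d=1$ this covers all $p$ of bounded variation and all graph symbols in $L^1$.
\end{rem}

\subsection{An example: weights decaying like a power}
Let $\nu=1$, $0<\beta<d$, $\hat f_0=0$, and $\hat f_k=|k|^{-\beta}$ for $k\ne0$. If all mesh sizes equal $h$, then $h^{d-\beta}W_n(p,f)$ is the punctured trapezoidal discretization of the weakly singular operator
\[
\psi\mapsto\int_\Omega p\Big(\frac{x+y}2\Big)\frac{\psi(y)}{|x-y|^\beta}\,dy .
\]
A dyadic partition of unity gives $\hat f_k=\sum_{j\ge0}2^{-j\beta}\eta(2^{-j}k)$ with $\eta\in C_c^\infty(\R^d\setminus\{0\})$. The polynomial $\sum_k\eta(2^{-j}k)\e^{\ii k\cdot\theta}$ has $L^1$ norm $O(1)$, by Lemma \ref{kernel}, and supremum $O(2^{jd})$. Hence $f\in L^q$ for $1\le q<d/(d-\beta)$. By Parseval's identity, $f\in L^2$ exactly when $\beta>d/2$. The symbol of the sequence is therefore $pf$ in each of these cases:
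\begin{itemize}
\item $\beta>d/2$ and $p$ is bounded and continuous a.e.;
\item $\beta>d/2-\alpha$ and $p\in\mathcal C^\alpha$;
\item $\beta>(d-1)/2$ and $p$ is as in Corollary \ref{thresholds}(b);
\item $\beta$ is arbitrary and $p$ is as in Corollary \ref{thresholds}(c).
\end{itemize}
For $\beta\le d/2$, on the other hand, Theorem \ref{L2} gives continuous and strictly positive coefficients for which there is no symbol at all.

\section{Conclusions and open problems}\label{sec:final}
The distribution theorem for grid graphs does not need links of bounded length. What it needs is a balance between the integrability of $f$ and the regularity of $p$ on the set of midpoints, and the Fourier profile describes this balance exactly within the scale of gauges. The shape of a discontinuity matters: in the plane, a square inclusion requires $L\log L$, while a disk requires $L^{4/3}$.

Two questions are left open. We do not know whether the multipliers $\varphi$ can be dropped from Theorem \ref{main} when $p$ is rough up to the boundary of $M_\Omega$. Also, our two characterizations fix one of $p$ and $f$ and let the other range over a class; a criterion for an individual pair $(p,f)$ is still missing.

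\appendix
\section{Appendix}
The first lemma transfers Orlicz bounds between the torus and a grid.

\begin{lem}\label{kernel}
Let $\eta\in C_c^\infty(\R^d)$ and $z\in\R^d$, and let $L_r\ge N_r\ge1$ be any integers. Put $x_k=(k_r/N_r)_r$ and $K(\theta)=\sum_k\eta(x_k-z)\e^{\ii k\cdot\theta}$. Let $\Theta\subset\T^d$ be the subgroup with $L_r$ equispaced points in the $r$-th direction. There is $C$, depending only on $\eta$, such that $\int|K|\le C$ and, for every gauge, every $f\in L^\Psi$ and all complex numbers $g_\vartheta$,
\begin{align*}
\frac1{\#\Theta}\sum_{\vartheta\in\Theta}\Psi(|K*f(\vartheta)|)&\le C\int\Psi(|f|)\,d\theta,\\
\int\Psi\Big(\Big|\frac1{\#\Theta}\sum_{\vartheta\in\Theta}g_\vartheta K(\theta+\vartheta)\Big|\Big)d\theta&\le\frac C{\#\Theta}\sum_{\vartheta\in\Theta}\Psi(|g_\vartheta|).
\end{align*}
\end{lem}
\begin{pf}
By Poisson summation, $|K(\theta)|\le C\prod_r\sum_{j\in\Z}N_r(1+N_r|\theta_r-2\pi j|)^{-2}$. Since $L_r\ge N_r$, the means of $|K|$ over $\T^d$ and over every coset of $\Theta$ are bounded by some $C_0\ge1$. By \eqref{scale} and Jensen's inequality, which applies to measures of mass at most $1$ because $\Psi(0)=0$,
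\[
\Psi(|K*f(\vartheta)|)\le C_0\int|K(\vartheta-\theta)|\,\Psi(|f(\theta)|)\,d\theta .
\]
Averaging over $\vartheta$ gives the first inequality. The second follows by exchanging the roles of $\Theta$ and $\T^d$.
\end{pf}

The next two lemmas produce many large singular values. The first is a Paley--Zygmund argument, based on the usual fourth moment estimate for matrix Rademacher sums.

\begin{lem}\label{PZ}
Let $\xi_l\in\{0,\pm1\}$ be finitely many independent symmetric variables, each nonzero with probability $\rho$. Let $Y_l$ be matrices of order $D$ with
\[
\|Y_l\|\le1,\qquad\rho\sum_lY_lY_l^*\le I,\qquad\rho\sum_lY_l^*Y_l\le I,\qquad\rho\sum_l|Y_l|^2=\mu D .
\]
Then $Y=\sum_l\xi_lY_l$ satisfies $\E\,\cN(Y,\tau)\ge(\mu-\tau^2)^2D/4$ for $0\le\tau\le\sqrt\mu$.
\end{lem}
\begin{pf}
In the expansion of $\E\tr(YY^*)^2$, only terms whose four indices are equal in pairs survive. Those with all indices equal contribute $\rho\sum_l\tr(Y_lY_l^*)^2\le D$. The others contribute
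\[
\rho^2\sum_{l\ne l'}\Big(\tr(Y_lY_l^*Y_{l'}Y_{l'}^*)+\tr(Y_l^*Y_lY_{l'}^*Y_{l'})+\tr\big((Y_lY_{l'}^*)^2\big)\Big).
\]
The first two traces are non-negative, and each gives at most $D$ in total. The modulus of the third is at most $|Y_lY_{l'}^*|^2$, which equals the second. So $\E\tr(YY^*)^2\le4D$. By the Cauchy--Schwarz inequality,
\[
\mu D=\E|Y|^2\le\tau^2D+\big(4D\,\E\,\cN(Y,\tau)\big)^{1/2},
\]
which is the claim.
\end{pf}

\begin{lem}\label{sparse}
Let $\kappa_0=2^{-d-13}$, and let $\zeta:\Gamma_n\to\mathbb C$ satisfy $\Phi:=\sum_m\min\{1,|\zeta_m|^2\}\ge1$. Denote by $E_{a,b}$, $a,b\in\Gamma_n$, the matrix units. There is $\xi\in\{0,\pm1\}^{\Gamma_n}$, with at most $D_n/(\kappa_0\Phi)$ nonzero entries, such that
\[
X=\sum_{l,m\in\Gamma_n}\xi_l\zeta_mE_{l+m,l-m}\qquad\text{satisfies}\qquad\cN(X,1/2)\ge\kappa_0D_n .
\]
\end{lem}
\begin{pf}
Write $D=D_n$, and take the $\xi_l$ random as in Lemma \ref{PZ}, with $\rho\le1/\Phi$. It suffices to choose $\rho$ so that
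\begin{equation}\label{mean}
\E\,\cN(X,1/2)\ge4\kappa_0D .
\end{equation}
Indeed, since $\cN\le D$, the event $\cN(X,1/2)\ge\kappa_0D$ then has probability at least $3\kappa_0$. By Markov's inequality, $\xi$ has too many nonzero entries with probability at most $\kappa_0$. Let $B=\{m:|\zeta_m|>1\}$ and $b=\#B/\Phi$.

\emph{Case $b\le1/16$.} Take $\rho=1/\Phi$ and $Y_l=\sum_{m\notin B}\zeta_mE_{l+m,l-m}$. Each $Y_l$ has at most one nonzero entry in every row and column. Thus $\|Y_l\|\le1$ and $\rho\sum Y_lY_l^*=\rho\sum Y_l^*Y_l=(1-b)I$. Lemma \ref{PZ} gives $\E\,\cN(Y,1/2)\ge121D/1024$. Since $\E\rank(X-Y)\le\rho D\,\#B\le D/16$, we get $\E\,\cN(X,1/2)\ge57D/1024$, and \eqref{mean} holds.

\emph{Case $b>1/16$.} Take $\rho=2^{-d-5}/\Phi$. Call $(l',m')\ne(l,m)$ a neighbour of $(l,m)$ if $l'+m'=l+m$ or $l'-m'=l-m$. Let $Z_{l,m}$ be the sum of $\min\{1,|\xi_{l'}\zeta_{m'}|^2\}$ over the neighbours. All of them have $l'\ne l$, so $Z_{l,m}$ is independent of $\xi_l$. Also $\E Z_{l,m}\le2\rho\Phi=2^{-d-4}$.

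Call $(l,m)$ isolated if $m\in B$, $\xi_l\ne0$ and $Z_{l,m}\le2^{-d-3}$. By Markov's inequality, the number $J$ of isolated pairs satisfies $\E J\ge\rho D\,\#B/2\ge2^{-d-10}D$. Distinct isolated pairs are not neighbours, so they occupy distinct rows $l+m$ and distinct columns $l-m$.

The $J\times J$ submatrix of $X$ on these rows and columns is $P+Q$, where $P$ is diagonal with entries $\xi_l\zeta_m$ of modulus larger than $1$. Each row of $Q$ is made of the terms of neighbours of the corresponding isolated pair. At most $2^d$ terms share a position, since $2m=0$ has $2^d$ solutions in $\Gamma_n$. Hence $|Q|^2\le2^d\,2^{-d-3}J=J/8$. By \eqref{count},
\[
\cN(X,1/2)\ge\cN(P,1)-\cN(Q,1/2)\ge J/2,
\]
and \eqref{mean} follows.
\end{pf}

The last lemma is a matrix form of Banach's continuity principle.

\begin{lem}\label{baire}
Let $\mathcal X$ be a real Banach space, and let $T_n$ be continuous linear maps from $\mathcal X$ to the matrices of order $d_n$. Suppose that, for some $\kappa>0$, every neighbourhood of $0$ contains an $x$ with $\cN(T_nx,\kappa)\ge\kappa d_n$ for at least one $n$. Then, for all $x$ in a residual subset of $\mathcal X$,
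\[
\limsup_n\cN(T_nx,t)/d_n\ge\kappa/3\qquad\text{for every }t>0 .
\]
In particular, $\{T_nx\}$ is not s.u.
\end{lem}
\begin{pf}
For an integer $j\ge1$, the set $\mathcal F_j=\{x:\cN(T_nx,j)\le\kappa d_n/3\text{ for all }n\}$ is closed, because singular values are continuous. Suppose that it contains a ball of radius $r$. Taking differences, \eqref{count} gives $\cN(T_nx,2j)\le2\kappa d_n/3$ for all $n$ and all $\|x\|<r$. After rescaling by $\kappa/(2j)$, this contradicts the hypothesis. So $\bigcup_j\mathcal F_j$ is meagre. Finally, if the upper limit in the statement is less than $\kappa/3$ for some $t$, then $x\in\mathcal F_j$ as soon as $j$ exceeds $t$ and the norms of finitely many $T_nx$.
\end{pf}

\end{document}
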